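# The price of not knowing the loss: sharp oracle inequalities for families of convex Lipschitz losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Alquier, Cottet and Lecué proved oracle inequalities for regularized empirical risk minimization with any Lipschitz loss, using one estimator per loss. We ask whether a single predictive distribution, trained before the loss is chosen, can achieve these bounds for all losses at once. For predictors bounded by 1 and convex Lipschitz losses, a randomized forecaster does so up to an additive term which does not depend on the class of predictors. Up to logarithms, this term is

- $\sqrt{K/N}$ for all losses $\psi(y-u)$, when $|Y|\le K$;
- $\sqrt{K/N}$ for all losses, when $Y$ takes $K$ values;
- $N^{-1/3}$ for all losses whose slope is nonincreasing in $y$, with no assumption on $Y$.

These orders are optimal, the first two for $K\le N^{1/3}$. The upper bounds cover both the Rademacher rate and the sparsity dependent rates under a Bernstein condition with exponent $\kappa<2$. In $m\times T$ matrix completion with bounded responses, near-uniform sampling and $N\le\max(m,T)^2$, the additive term is negligible. Our forecaster is not efficient. If learning parity with noise is hard, no polynomial-time forecaster has a polynomial rate, even for the $\ell_1$ ball.

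## 1 Introduction

Alquier, Cottet and Lecué [1] study the estimator
$$\hat f\in\operatorname*{argmin}_{f\in F}\Big(\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i)+\lambda\|f\|\Big)$$
for a Lipschitz loss $\ell$ and an arbitrary norm. Their analysis hardly depends on the loss. The parameter $\lambda$ is the same for the quantile, Huber, hinge and logistic losses, and the rate involves the loss only through its oracle and its Bernstein constants. The estimator, however, must be refitted for every loss. Each fit answers one question, and the fits need not be compatible with any distribution of $Y$ given $X$.

One would rather publish a single predictive distribution $\hat p(x)$ and let each user minimize their own expected loss under it. Every user should then do as well as if the model had been fitted for their loss. Such a forecast is called an *omnipredictor* [7]. It cannot be obtained by estimating the conditional law of $Y$, since we assume no model for that law.

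We determine, up to logarithms, what this requirement costs. For bounded responses and the usual regression losses, the cost is an additive term of order $N^{-1/2}$, whatever the size of $F$. Without an assumption on $Y$ it rises to $N^{-1/3}$. Thus the range of $Y$, which plays no role in [1], matters as soon as the loss is unknown.

**Mathematical background and notation.** The pairs $(X_i,Y_i)_{i=1}^N$ are i.i.d. with law $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$. The class $F$ consists of functions from $\mathcal X$ to $[-b,b]$. As in [1],
$$\mathrm{Rad}(F)=\mathbb E\sup_{f\in F}\Big|N^{-1/2}\sum_{i=1}^N\epsilon_if(X_i)\Big|,$$
where the $\epsilon_i$ are independent random signs. We adopt the usual measurability conventions. The letters $C,c$ and the sign $\lesssim$ refer to absolute constants unless stated otherwise.

A *loss* is a function $\ell(u,y)$ which is convex and 1-Lipschitz in $u\in[-b,b]$. We subtract $\ell(0,y)$ from every loss. This changes no excess risk and ensures $|\ell|\le b$. We write $\ell'$ for the right derivative in $u$, and put $\ell_f(x,y)=\ell(f(x),y)$ and $R_\ell(f)=P\ell_f$. A loss is

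- *residual* if it comes from $\psi(y-u)$ with $\psi$ convex and 1-Lipschitz on $\mathbb R$, like the quantile, Huber and $\varepsilon$-insensitive losses;
- *monotone* if $\ell'(u,y)$ is nonincreasing in $y$, like all residual losses and the hinge and logistic losses on $\{-1,1\}$.

A user with loss $\ell$ who receives a distribution $p$ takes the action
$$a_\ell(p)=\operatorname*{argmin}_{|u|\le b}\Big(\int\ell(u,y)\,dp(y)+\frac{u^2}{2bN}\Big).\tag{1}$$
The quadratic term only breaks near-ties. Our lower bounds hold for every *admissible rule*, meaning any map from $(\ell,p)$ to a point which minimizes $\int\ell(\cdot,y)\,dp(y)$ up to $b/N$. Rule (1) is admissible, and so is every exact Bayes rule.

A *forecaster* uses the sample, but not the loss, to assign to each $x$ a possibly random distribution $\hat p(x)$. Its risk and excess risk are
$$R_\ell(\hat p)=\mathbb E\big[\ell\big(a_\ell(\hat p(X)),Y\big)\,\big|\,\text{sample}\big],\qquad \mathcal E_\ell(\hat p)=R_\ell(\hat p)-\inf_{f\in F}R_\ell(f).$$
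The excess risk $\mathcal E_\ell(f)$ of a function is defined likewise. A loss satisfies the *Bernstein condition* $(\kappa,A)$ if $R_\ell$ has a minimizer $f^*_\ell$ in $F$, called its oracle, and
$$\|f-f^*_\ell\|_{L_2}^{2\kappa}\le A\,\mathcal E_\ell(f)\quad\text{for all }f\in F.$$

**Proof of concept.** Consider the main example of [1]. The variable $X$ selects an entry of an $m\times T$ matrix, each entry having probability between $\underline c/(mT)$ and $\bar c/(mT)$. The class $F$ consists of the matrices with entries in $[-b,b]$, and $N\le\max(m,T)^2$.

**Theorem 1.1.** *In this setting, assume $|Y|\le b$. There is a forecaster with the following property. For every $A>0$ and $s\ge1$, with probability at least $1-1/(m+T)$,*
$$\mathcal E_\ell(\hat p)\le C\,\frac{s\max(m,T)\log(m+T)}{N}$$
*simultaneously for all residual losses which satisfy the Bernstein condition $(1,A)$ and whose oracle has rank at most $s$. The constant $C$ depends only on $A,b,\underline c,\bar c$. For binary $Y$, the same statement holds without the word "residual".*

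This is the rate that [1, Theorem 4.1] obtains for one loss fixed in advance. The oracles of different losses may have different row and column spaces.

**Earlier work.** Omnipredictors were introduced by Gopalan, Kalai, Reingold, Sharan and Wieder [7]. For binary labels, excess risk $\varepsilon$ can be reached with about $\varepsilon^{-2}$ observations. See Okoroafor, Kleinberg and Kim [16], Gibbs and Tibshirani [4], and Noarov and Roth [15].

For real labels, Gopalan, Okoroafor, Raghavendra, Shetty and Singhal [8] handle losses which are convex and Lipschitz in the label, with a sample size exponential in a power of $1/\varepsilon$. Lu, Roth and Shi [14] gave the first polynomial bounds for losses which are Lipschitz in the label. Neither work requires convexity in the action. Two recent papers study online omniprediction for proper quantile losses [11] and for mixable proper losses [13]. For general Lipschitz losses on $K\ge3$ classes, the order $\varepsilon^{-2}$ is unattainable: the exponent is $5/2$ for $K=3$ and $K-1$ for $K\ge4$ [18].

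To our knowledge, the order $\varepsilon^{-2}$ was not known for the full family of residual losses. The exponent $1/3$ and the simultaneous sparsity dependent rates also appear to be new.

Section 2 states the results, and Section 3 derives Theorem 1.1. A discussion follows in Section 4. The remaining sections contain the proofs.

## 2 Theoretical results

### 2.1 The strategy

The upper bounds are obtained in three steps.

1. For each loss, fit a predictor and compute an upper confidence bound on its risk.
2. Show that the decision maps $p\mapsto a_\ell(p)$ form a small class. Although $a_\ell$ is very sensitive to a vertical perturbation of $\ell'$, it is stable under a horizontal one. As a result, the entropy at scale $\alpha$ is of order $1/\alpha$ up to a logarithm, and Dudley's integral converges.
3. Deduce, by a minimax argument, that one forecaster nearly meets all the confidence bounds.

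Treating the decisions and the competitors separately follows Gopalan, Hu, Kim, Reingold and Wieder [5]. Step 3 adapts Hart's minimax proof of calibration [9], together with chaining for martingales as in [17].

### 2.2 The three frameworks

Let $K\ge1$ be an integer. We consider the following families $\mathcal L$.

| Framework | Assumption on $Y$ | Family $\mathcal L$ |
|---|---|---|
| (R) | $\lvert Y\rvert\le Kb$ | all residual losses |
| (F) | $\mathcal Y$ has $K$ elements | all losses |
| (M) | none | all monotone losses |

In framework (M) we put $K=\lceil(N/\log N)^{1/3}\rceil$. For $N\ge2$ and $\delta\in(0,1/2]$, the *price* is
$$\pi=b\sqrt{\frac{K\log N+\log(1/\delta)}{N}}.$$
In (M) it is of order $b(\log N/N)^{1/3}$ when $\delta\ge1/N$. The forecasters below depend on $F$, $b$, $K$ and $\delta$.

### 2.3 Theorem without a Bernstein condition

**Theorem 2.1.** *In each framework there is a forecaster such that, for every $P$ allowed by the framework, with probability at least $1-\delta$,*
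$$\sup_{\ell\in\mathcal L}\mathcal E_\ell(\hat p)\le C\Big(\frac{\mathrm{Rad}(F)}{\sqrt N}+\pi\Big).$$

The first term is the usual bound for empirical risk minimization with one known loss. It carries no logarithm and no factor depending on $K$.

### 2.4 Theorem under a Bernstein condition

We recall the quantities of [1, Section 2], the last of which comes from Lecué and Mendelson [12]. Let $F$ lie in a space with norm $\|\cdot\|$ and unit ball $B$. Let $\mathfrak r$ be a known upper bound on $\mathrm{Rad}(B)$, and set
$$\lambda=\frac{720\,\mathfrak r}{7\sqrt N},\qquad r(\rho)=\Big(\frac83A\lambda\rho\Big)^{1/(2\kappa)}.$$
Let $\Gamma(\rho)$ be the union of the subdifferentials of $\|\cdot\|$ at the points of $f^*_\ell+(\rho/20)B$. A radius $\rho^*>0$ solves the *sparsity equation* for $\ell$ if
$$\sup_{g\in\Gamma(\rho^*)}\langle g,h\rangle\ge\tfrac45\rho^*\quad\text{whenever }\|h\|=\rho^*\text{ and }\|h\|_{L_2}\le r(2\rho^*).$$
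For one known loss, [1, Theorem 2.2] bounds the excess risk by $C\lambda\rho^*$.

**Theorem 2.2.** *In each framework there is a forecaster, depending also on the norm and on $\lambda$, with the following property. Let $P$ be allowed by the framework, with $\mathrm{Rad}(B)\le\mathfrak r$. Let $1\le\kappa<2$ and $A,\rho^*>0$. Let $\mathcal L^*$ be the set of losses in $\mathcal L$ which satisfy the Bernstein condition $(\kappa,A)$ and for which $\rho^*$ solves the sparsity equation. Then, with probability at least $1-\delta$,*
$$\sup_{\ell\in\mathcal L^*}\mathcal E_\ell(\hat p)\le C\lambda\rho^*+C'\pi,$$
*where $C'$ depends only on $\kappa$, $A$ and $b$.*

The forecaster does not know $\kappa$, $A$, $\rho^*$ or $\mathcal L^*$.

### 2.5 Lower bounds

**Theorem 2.3.** *Let $N$ exceed an absolute constant. The following holds for every forecaster and every admissible rule.*

*(a) Let $K\ge2$. Let $F$ be the class of functions from $\mathbb R$ to $[-b,b]$ with total variation at most $2b$. There are a residual loss $\ell$ and a law $P$, under which $Y$ lies in a fixed set of at most $K$ points of $[-Kb,Kb]$, such that*
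$$\mathbb E\,\mathcal E_\ell(\hat p)\ge c\,b\min\big(\sqrt{K/N},\,N^{-1/3}\big).$$

*(b) Let $\mathcal X=\{-1,1\}$ and $F=\{x\mapsto tx:|t|\le b\}$. There are a law $P$ with $Y\in\{0,\pm2b\}$ and a residual loss $\ell$ satisfying the Bernstein condition $(1,12b)$ such that $\mathbb E\,\mathcal E_\ell(\hat p)\ge cb/\sqrt N$.*

In (a) we have $\mathrm{Rad}(F)\lesssim b$, so each loss alone can be learned at rate $N^{-1/2}$. The price is therefore optimal up to logarithms in (M), and in (R) and (F) when $2\le K\le N^{1/3}$. For larger $K$ in (R), the forecaster of (M) is optimal in the same sense.

In (b) the bound of [1] for a known loss has order $1/N$. Hence a term of order $N^{-1/2}$ is unavoidable in Theorem 2.2.

The last result concerns computation. Let $X$ be uniform on $\{-1,1\}^d$. In the problem of *learning parity with noise* (LPN), one receives polynomially many independent copies of $(X,W)$ and must distinguish two cases.

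- In the null case, $W$ is an independent uniform sign.
- In the planted case, $W=\xi\prod_{i\in S}X_i$. The set $S\subset\{1,\dots,d\}$ is drawn once, uniformly, and $\xi$ is an independent sign with mean $1/2$.

The LPN assumption is that no polynomial-time algorithm has an inverse polynomial advantage.

**Theorem 2.4.** *Let $b=1$, $\mathcal X=\{-1,1\}^d$ and $F=\{t_0+\langle t,\cdot\rangle:|t_0|+\|t\|_1\le1\}$. Fix an admissible rule and constants $C,\gamma>0$. Under the LPN assumption, no forecaster which outputs the atoms and weights of $\hat p(x)$ in time polynomial in $d$ and $N$ satisfies*
$$\mathbb E\,\mathcal E_\ell(\hat p)\le Cd^CN^{-\gamma}$$
*for all $d,N$, all residual losses and all $P$ with $|Y|\le2$.*

In this setting Theorem 2.1 gives the rate $\sqrt{\log(dN)/N}$, and each single loss leads to a convex program.

## 3 Application to matrix completion via $S_1$-regularization

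**Proof of Theorem 1.1.** Excess risks are at most $2b$, so we may assume $N\ge\max(m,T)\log(m+T)$. Take the nuclear norm. By [1, Section 4.1], we may choose
$$\mathfrak r=C\sqrt{\frac{\log(m+T)}{\min(m,T)}},\qquad \rho^*=C\,smT\sqrt{\frac{\log(m+T)}{N\min(m,T)}},$$
and this radius solves the sparsity equation for $\kappa=1$ whenever the oracle has rank at most $s$. The first constant depends only on $\underline c,\bar c$, and the second also on $A$. Hence $\lambda\rho^*$ has the announced order.

Apply Theorem 2.2 with $\delta=1/(m+T)$, in framework (R) with $K=1$ or in framework (F) with $K=2$. Since $\sqrt N\le\max(m,T)$,
$$\pi\lesssim b\sqrt{\frac{\log(m+T)}N}\lesssim b\,\frac{\max(m,T)\log(m+T)}N.\qquad\blacksquare$$

The exponent $1/2$ matters here. A price $N^{-\gamma}$ with $\gamma<1/2$ would dominate the rate for a square matrix of bounded rank with $N$ of order $mT$.

## 4 Discussion

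For bounded responses and residual losses, and for $\kappa<2$, the excess risk bounds of the bounded setting of [1] survive ignorance of the loss as long as they exceed $\sqrt{\log N/N}$. Below $N^{-1/2}$ they do not survive in general.

Our forecasters are randomized, and they are defined through a minimax problem that we do not know how to solve in practice. Theorem 2.4 shows that this difficulty is real for general classes, but it leaves open the special case of matrix completion. We have not treated unbounded predictors or exponents $\kappa\ge2$. We do not know whether the logarithm in $\pi$ is needed.

## 5 Proof of Theorem 2.1 and Theorem 2.2

By scaling, take $b=1$. We may assume $N\ge20$ and $\pi\le1$, since otherwise both theorems are trivial. Split the sample into four blocks $S_0,\dots,S_3$ of size $n=\lfloor N/4\rfloor\ge N/5$. We intersect a bounded number of events, and choose the constants so that their failure probabilities add up to at most $\delta$.

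### 5.1 Reduction to finitely many labels

For $v\in(0,1)$ put $c_v(y)=\inf\{u\in[-1,1):\ell'(u,y)\ge2v-1\}$, with $\inf\emptyset=1$. Then
$$\ell(u,y)=\int_0^1\big(|u-c_v(y)|-|c_v(y)|\big)\,dv,\tag{2}$$
because both sides vanish at $u=0$ and have the same right derivative. If $\ell$ is monotone, each $c_v$ is nondecreasing.

We replace $Y$ by a variable $\tilde Y$ with finitely many values.

- In (F), let $\tilde Y=Y$.
- In (R), round $Y$ to the nearest multiple of $1/N$.
- In (M), take the empirical quantiles of the responses in $S_0$ of orders $j/K$, $1\le j<K$. These points and the open intervals which they delimit form at most $2K$ cells. Replace $Y$ by a fixed point of its cell.

In (M), each open cell has mass at most $1/K$ in $S_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with the required probability its mass is at most $C\pi$ under $P$ and under the empirical law of $S_1$. Moreover, the oscillations of a nondecreasing $c_v$ over the cells add up to at most 2. By (2), for $Q$ equal to either of these two laws,
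$$\sup_{\ell\in\mathcal L}\ \mathbb E_Q\sup_u|\ell(u,Y)-\ell(u,\tilde Y)|\le C\pi.\tag{3}$$
In (F) and (R), inequality (3) is immediate.

Thus all risks change by at most $C\pi$. We condition on $S_0$ and use the responses $\tilde Y$ unless stated otherwise. The set $\mathcal Y$ is now finite, and we may take $\mathcal L$ to be either

- (i) all losses on at most $2K$ labels, or
- (ii) all residual losses on a finite subset of $[-K,K]$.

Convex 1-Lipschitz functions on an interval of length $L$, taken modulo constants, have uniform $\varepsilon$-entropy at most $C\sqrt{L/\varepsilon}$ [3]. In both cases, the covering numbers of $\mathcal L$ therefore satisfy
$$\log\mathrm{Cov}(\mathcal L,\|\cdot\|_\infty,\varepsilon)\lesssim K\varepsilon^{-1/2},\qquad 0<\varepsilon\le1.\tag{4}$$

### 5.2 The entropy of the decisions

Define
$$d(\ell_1,\ell_2)=\sup_{p,y}\big|\ell_1(a_{\ell_1}(p),y)-\ell_2(a_{\ell_2}(p),y)\big|,$$
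where $p$ ranges over all distributions on $\mathcal Y$.

**Lemma 5.1.** *For $0<\varepsilon\le2$, we have $\log\mathrm{Cov}(\mathcal L,d,\varepsilon)\lesssim (K/\varepsilon)\log(N/\varepsilon)$.*

**Proof.** Let $\alpha=\varepsilon/10$. We attach a signature to each loss.

In case (i), record $\ell'(u,y)$ for every label $y$ and every $u\in\alpha\mathbb Z\cap[-1,1)$. In case (ii), write $\ell'(u,y)=\chi(u-y)$ with $\chi$ nondecreasing, and record $\chi$ on $\alpha\mathbb Z\cap[-K-1,K+1]$. Round each recorded value down to a multiple of $\alpha/N$. There are at most $(CN/\alpha)^{CK/\alpha}$ signatures.

Let $\ell_1,\ell_2$ have the same signature. Every interval of length $\alpha$ contains a grid point, so monotonicity of the slopes gives
$$\ell_1'(u,y)\le\ell_2'(u+\alpha,y)+\alpha/N\qquad(-1\le u<1-\alpha),\tag{5}$$
and the same holds with the indices exchanged. On this range of $u$,
$$|\ell_1'-\ell_2'|(u,y)\le\frac\alpha N+\sum_{i=1}^2\big(\ell_i'(u+\alpha,y)-\ell_i'(u,y)\big).$$
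Each term of the sum has integral at most $2\alpha$. The remaining interval $[1-\alpha,1]$ contributes at most $2\alpha$ to $\int|\ell_1'-\ell_2'|\,du$. Hence $\|\ell_1-\ell_2\|_\infty\le8\alpha$.

Now fix $p$, put $a_i=a_{\ell_i}(p)$, and suppose that $a_2>a_1+2\alpha$. The optimality conditions in (1) give
$$\int\ell_1'(a_1,y)\,dp+\frac{a_1}N\ge0>\int\ell_2'(a_1+2\alpha,y)\,dp+\frac{a_1+2\alpha}N.$$
This contradicts (5). By symmetry $|a_1-a_2|\le2\alpha$, and so $d(\ell_1,\ell_2)\le10\alpha$. $\blacksquare$

### 5.3 From confidence bounds to one forecaster

**Proposition 5.2.** *Let $\mathcal X$ be finite and $\beta\in(0,1/2)$. Suppose that from $n$ observations we construct, for each $\ell\in\mathcal L$, a function $g_\ell:\mathcal X\to[-1,1]$ and a number $U_\ell\ge-1$. Assume that, under every law $Q$ on $\mathcal X\times\mathcal Y$, the event*
$$\Omega=\{Q\ell_{g_\ell}\le U_\ell\text{ for all }\ell\in\mathcal L\}$$
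*has probability at least $1-\beta$. Then there is a forecaster, using these observations and $n$ further ones, such that under every $Q$, with probability at least $1-6N\beta$,*
$$\sup_{\ell\in\mathcal L}\big(R_\ell(\hat p)-U_\ell\big)\le C\sqrt{\frac{K\log N+\log(1/\beta)}n}.$$

**Proof.** Let $\Delta$ be the left-hand side, and let $w=C_1\sqrt{(K\log N+\log(1/\beta))/n}$ with $C_1$ large. Put
$$H(\hat p,Q)=\mathbb E_Q(\Delta-w)_+.$$
By Markov's inequality at level $1/N$, it suffices to find $\hat p$ with $\sup_QH(\hat p,Q)\le6\beta$.

A forecaster assigns to each of the finitely many pairs (sample, $x$) a probability measure on the simplex over $\mathcal Y$. Forecasters thus form a convex set, which is compact in the weak topology. The map $a_\ell$ is continuous, so $R_\ell(\hat p)$ is affine and continuous in the forecaster. Hence $H(\cdot,Q)$ is convex and lower semicontinuous. By the Kneser–Fan minimax theorem, it suffices to achieve $\mathbb E H(\hat p,Q)\le6\beta$ when $Q$ is drawn from a known, finitely supported prior.

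Fix such a prior. Let $Z_1,\dots,Z_{2n}$ be the observations, and let $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$. Put $\bar Q_s=\mathbb E[Q\mid\mathcal F_s]$, which is the law of $Z_{s+1}$ given $\mathcal F_s$. Let $p_s(x)$ be the conditional law of $Y$ given $X=x$ under $\bar Q_s$, chosen arbitrarily if $x$ has mass zero.

The forecaster outputs $p_s(x)$ with $s$ uniform on $\{n,\dots,2n-1\}$. Writing $t_{\ell,s}(x,y)=\ell(a_\ell(p_s(x)),y)$, we have
$$R_\ell(\hat p)=\frac1n\sum_sQt_{\ell,s}=\frac1n\sum_s\bar Q_st_{\ell,s}+M_\ell+M'_\ell,$$
where
$$M_\ell=\frac1n\sum_s\big(Qt_{\ell,s}-t_{\ell,s}(Z_{s+1})\big),\qquad M'_\ell=\frac1n\sum_s\big(t_{\ell,s}(Z_{s+1})-\bar Q_st_{\ell,s}\big).$$

The action $a_\ell(p_s(x))$ is optimal under $p_s(x)$ up to $1/N$. Since $g_\ell$ and $U_\ell$ are $\mathcal F_s$-measurable,
$$\bar Q_st_{\ell,s}\le\frac1N+\mathbb E[Q\ell_{g_\ell}\mid\mathcal F_s]\le\frac1N+U_\ell+2\,\mathbb P(\Omega^c\mid\mathcal F_s).\tag{6}$$
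The last term does not depend on $\ell$ and has mean at most $2\beta$.

The summands of $M_\ell$ are martingale differences for the filtration $\sigma(Q,\mathcal F_s)$, and those of $M'_\ell$ for $\mathcal F_s$. They are bounded by 2, and $|t_{\ell_1,s}-t_{\ell_2,s}|\le d(\ell_1,\ell_2)$. By Azuma's inequality, both processes have subgaussian increments for the metric $Cd/\sqrt n$. Lemma 5.1 gives
$$\int_0^2\sqrt{\log\mathrm{Cov}(\mathcal L,d,\varepsilon)}\,d\varepsilon\lesssim\sqrt{K\log N}.$$
By the tail form of Dudley's inequality, $\sup_\ell(M_\ell+M'_\ell)\le w-1/N$ with probability at least $1-\beta$. This supremum never exceeds 4. Together with (6), we get $\mathbb E(\Delta-w)_+\le2\beta+4\beta$. $\blacksquare$

For a general space $\mathcal X$, we use the proposition as follows. We choose a finite set $\mathcal N$ of losses and fit a function $\hat f_\varphi\in F$ on $S_1$ for each $\varphi\in\mathcal N$. Let $\bar f_\varphi$ be $\hat f_\varphi$ rounded to the nearest multiple of $1/N$. We then replace $X$ by the vector $(\bar f_\varphi(X))_{\varphi\in\mathcal N}$.

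This vector lies in a fixed finite set, on which the $\bar f_\varphi$ are the coordinate maps. Conditionally on $S_0$ and $S_1$, we apply Proposition 5.2 to $S_2$ and $S_3$ with $\beta=\delta/(12N)$. For any valid confidence bounds $U_\ell$ computed on $S_2$, we obtain, with probability at least $1-\delta/2$,
$$R_\ell(\hat p)\le U_\ell+C\pi\quad\text{for all }\ell\in\mathcal L.\tag{7}$$

### 5.4 Proof of Theorem 2.1

Let $\mathcal R=\mathbb E\sup_{\ell\in\mathcal L,f\in F}\big|n^{-1}\sum_{i\le n}\epsilon_i\ell_f(X_i,\tilde Y_i)\big|$. Let $\mathcal C$ be the set of all functions from $\mathcal Y$ to $[-1,1]$ in case (i), and of the nondecreasing ones in case (ii). By (2) and the contraction inequality,
$$\mathcal R\lesssim\mathbb E\sup_{f\in F}\Big|\frac1n\sum_{i\le n}\epsilon_if(X_i)\Big|+\mathbb E\sup_{c\in\mathcal C}\Big|\frac1n\sum_{i\le n}\epsilon_ic(\tilde Y_i)\Big|\lesssim\frac{\mathrm{Rad}(F)+\sqrt K}{\sqrt N}.$$
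The second supremum is bounded by the Cauchy–Schwarz inequality in case (i). In case (ii), use summation by parts and Doob's inequality.

Let $\mathcal N$ be a $1/N$-net of $\mathcal L$ in the uniform norm. Let $\hat f_\varphi$ minimize the empirical $\varphi$-risk on $S_1$ up to $1/N$. Symmetrization and McDiarmid's inequality give, with the required probability,
$$\min_{\varphi\in\mathcal N}R_\ell(\bar f_\varphi)\le\inf_FR_\ell+C(\mathcal R+\pi)\quad\text{for all }\ell.\tag{8}$$

Let $P_n$ be the empirical law of $S_2$. Let $\hat{\mathcal R}$ be the empirical Rademacher average on $S_2$ of the class $\{\ell_{\bar f_\varphi}:\ell\in\mathcal L,\varphi\in\mathcal N\}$, normalized like $\mathcal R$. Set
$$U_\ell=\min_{\varphi\in\mathcal N}P_n\ell_{\bar f_\varphi}+2\hat{\mathcal R}+C\sqrt{\log(1/\beta)/n},$$
and let $g_\ell$ be a function $\bar f_\varphi$ attaining the minimum. By the same two inequalities, these bounds satisfy the hypothesis of Proposition 5.2 under every law.

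Under the actual law, $\mathbb E\hat{\mathcal R}\le\mathcal R+1/N$. Hence, with the required probability, $U_\ell\le\min_\varphi R_\ell(\bar f_\varphi)+C(\mathcal R+\pi)$ for all $\ell$. We conclude with (7), (8) and (3). $\blacksquare$

### 5.5 Proof of Theorem 2.2

Here $C'$ denotes constants depending only on $\kappa$ and $A$. We may assume $\lambda\rho^*+\pi\le1$.

**Step 1: approximate minimizers.** This step adapts the argument of [1, Section 8] and uses the original responses $Y$. Let $P_n$ be the empirical law of $S_1$, and put $L_\ell(f)=P_n\ell_f+\lambda\|f\|$. We claim that, with the required probability,
$$\mathcal E_\ell(f)\le2\big(L_\ell(f)-\inf_FL_\ell\big)+3\lambda\rho^*+C'\pi\qquad\text{for all }\ell\in\mathcal L^*,\ f\in F.\tag{9}$$

Fix $\ell\in\mathcal L^*$, and write $f^*=f^*_\ell$ and $h=f-f^*$. Consider the supremum of $(P-P_n)(\ell_f-\ell_{f^*})$ over $\|h\|\le\rho$ and $\|h\|_{L_2}\le\sigma$. By symmetrization and contraction, its mean is at most $10\rho\mathfrak r/\sqrt N\le\lambda\rho/8$. By Talagrand's inequality, it is at most $\lambda\rho/4+C\sigma\sqrt{z/n}+Cz/n$ with probability at least $1-e^{-z}$.

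Take a union bound over dyadic values of $\lambda\rho$ and $\sigma$ between $1/N$ and 16. Larger values are not needed, because the process is bounded by 4. For $z\ge1$, with probability at least $1-C(\log N)^2e^{-z}$, all $f\in F$ satisfy
$$(P-P_n)(\ell_f-\ell_{f^*})\le\frac\lambda2\|h\|+C\|h\|_{L_2}\sqrt{\frac zn}+\frac{Cz}n.\tag{10}$$

Next we show that
$$\lambda\big(\|f^*\|-\|f\|+\tfrac12\|h\|\big)\le\tfrac32\lambda\rho^*+\tfrac9{32}\mathcal E_\ell(f).\tag{11}$$
The left side is at most $\frac32\lambda\|h\|$. There are three cases.

- If $\|h\|\le\rho^*$, then (11) is immediate.
- If $\|h\|_{L_2}>r(2\|h\|)$, the Bernstein condition gives $\lambda\|h\|\le\frac3{16}\mathcal E_\ell(f)$.
- Otherwise, the sparsity equation applies to $\rho^*h/\|h\|$, because $r(\rho)/\rho$ is nonincreasing. It gives $\|f\|-\|f^*\|\ge\frac45\|h\|-\rho^*/10\ge\frac7{10}\|h\|$. The left side of (11) is then negative.

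Choose $z=CN\pi^{3/2}$. By the Bernstein condition and Young's inequality, the last two terms of (10) add up to at most
$$\tfrac7{32}\mathcal E_\ell(f)+C'\pi^{3\kappa/(4\kappa-2)}+C\pi^{3/2}\le\tfrac7{32}\mathcal E_\ell(f)+C'\pi,$$
since $\kappa\le2$. Together with (11), this proves (9) for the fixed loss.

Finally, (4) provides a subset of $\mathcal L^*$ which is a $\pi$-net for the uniform norm on the reduced labels and has log-cardinality at most $CK\pi^{-1/2}$. Since $K$, $\log N$ and $\log(1/\delta)$ are all at most $N\pi^2$, our choice of $z$ permits a union bound over this net. By (3), passing from a loss to its neighbour in the net changes all true and empirical risks by at most $C\pi$. This proves (9).

**Step 2: chained confidence bounds.** We return to the responses $\tilde Y$. For each $j\ge0$ with $4^{-j}\ge\pi$, let $\mathcal N_j$ be a $4^{-j}$-net of $\mathcal L$ with $\log|\mathcal N_j|\lesssim K2^j$. Let $\mathcal N$ be the union of these nets. For $\varphi\in\mathcal N$, let $\hat f_\varphi$ minimize the $\lambda$-penalized empirical $\varphi$-risk on $S_1$ up to $1/N$.

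For $\ell\in\mathcal L$, let $\varphi_j$ be a nearest point of $\mathcal N_j$, and define
$$t_j(x,y)=\varphi_j(\bar f_{\varphi_j}(x),y),\qquad d_j=t_j-t_{j-1},\qquad t_{-1}=0.$$
As $\ell$ varies, there are at most $\exp(CK2^j)$ possible functions $d_j$.

Let $P_n$ now be the empirical law of $S_2$. The empirical Bernstein inequality [2] states that, for a fixed function $g$ with $|g|\le2$ and any sampling law $Q$,
$$|(Q-P_n)g|\le\sqrt{2zP_ng^2/n}+12z/n$$
with probability at least $1-3e^{-z}$. Let $W_j$ be the right side for $g=d_j$ and $z=z_j:=C2^jN\pi^2$. Under every $Q$, with probability at least $1-\beta$, we then have $|(Q-P_n)d_j|\le W_j$ for all $j$ and $\ell$. Therefore
$$U_\ell=\min_J\Big(P_nt_J+\sum_{j\le J}W_j+4^{-J}\Big)$$
satisfies the hypothesis of Proposition 5.2, with $g_\ell=\bar f_{\varphi_J}$ for a minimizing $J$. This construction uses no Bernstein condition.

**Step 3: the bounds are tight on $\mathcal L^*$.** Let $\ell\in\mathcal L^*$, and let $J$ be the largest integer with $4^{-J}\ge\lambda\rho^*+\pi$. By (3), $\hat f_{\varphi_j}$ minimizes $L_\ell$ up to $2\cdot4^{-j}+C\pi$. So (9) gives
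$$\mathcal E_\ell(\hat f_{\varphi_j})\le4^{1-j}+3\lambda\rho^*+C'\pi\le C'4^{-j}\qquad(j\le J).\tag{12}$$

The Bernstein condition now yields $\|\hat f_{\varphi_j}-f_\ell^*\|_{L_2}\le C'2^{-j/\kappa}$, and hence $(Pd_j^2)^{1/2}\le C'2^{-j/\kappa}$. By Bernstein's inequality and a union bound, we may also assume $P_nd_j^2\le2Pd_j^2+Cz_j/n$ for all $j$ and $\ell$. Consequently
$$\sum_{j\le J}W_j\le C'\pi\sum_{j\ge0}2^{j(1/2-1/\kappa)}+C2^J\pi^2\le C'\pi,$$
because $\kappa<2$ and $2^J\le\pi^{-1/2}$.

It follows that $U_\ell\le R_\ell(\hat f_{\varphi_J})+2\cdot4^{-J}+C'\pi$. Since $4^{-J}<4(\lambda\rho^*+\pi)$, the theorem follows from the first inequality in (12), together with (7) and (3). $\blacksquare$

## 6 Proof of Theorem 2.3

Take $b=1$. By convexity, the action $a$ chosen by an admissible rule satisfies
$$(a-u)\int\ell'(u,y)\,dp(y)\le\frac1N\qquad\text{for every }u\in[-1,1).\tag{13}$$

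### 6.1 Part (a)

The idea is that some losses force the forecast to reveal $X$. Another loss then turns this information into actions which oppose a signal too weak to be learned.

Let
$$k=\min(\lfloor K/2\rfloor,\lfloor N^{1/3}\rfloor),\qquad\theta=10^{-4},\qquad\eta=\theta\sqrt{k/N}\le\theta/k.$$
For $\sigma\in\{-1,1\}^k$, let $X$ be uniform on $\{1,\dots,k\}$. Let $Y=2XW$, where $W$ is a sign with $\mathbb E[W\mid X=j]=-\eta\sigma_j$.

Suppose that $\mathbb E\,\mathcal E_\ell(\hat p)\le\theta\eta$ for all $\sigma$ and all residual losses. We shall reach a contradiction, which proves (a). From now on $\sigma$ is uniformly random. Probabilities refer to $\sigma$, the sample, a new point $X$ and the forecast $p=\hat p(X)$.

Put $[z]=\lceil(z-1)/2\rceil$. Every nondecreasing $g:\mathbb Z\to[-1,1]$ defines a residual loss with slope $\ell'(u,y)=-g([y-u])$. On the support of $Y$, this loss equals $-u\,g(Y/2)$. Let $a_g$ be the action taken under $p$, and put
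$$m_g(j)=\mathbb E[g(Y/2)\mid X=j,\sigma],\qquad \langle g\rangle_u=\int g([y-u])\,dp(y).$$
Our supposition and (13) become
$$\mathbb E\big[(f(X)-a_g)\,m_g(X)\big]\le\theta\eta\quad(f\in F),\qquad\qquad(a_g-u)\langle g\rangle_u\ge-1/N.\tag{14}$$
Here $g$ may depend on $\sigma$. In particular, for $u=\pm1/2$, the inequality $a_g\ge3/4$ implies $\langle g\rangle_u\ge-4/N$, and $a_g\le-3/4$ implies $\langle g\rangle_u\le4/N$.

**Step 1: the forecast reveals $X$.** Let $g(i)=\mathbf 1\{i\ge j\}-\tau$, with $j\ge1$ and $\tau\in\{0.05,0.45\}$. Then $|m_g|\ge0.04$. The sign of $m_g(x)$ is $+1$ for $x\ge j$ and $-1$ otherwise, and this function belongs to $F$. By (14) and Markov's inequality,
$$\mathbb P\big(|a_g-\operatorname{sign}m_g(X)|>1/4\big)\le100\,\theta\eta.$$

On the event $X=j$, use the threshold $j$ with $\tau=0.45$ and the threshold $j+1$ with $\tau=0.05$. Outside the two exceptional events, $p\{y:[y-u]=j\}\ge0.4-8/N$ for $u=\pm1/2$. The functions $\tau-\mathbf 1\{i\le-j\}$ give the same bound for the index $-j$. Therefore, outside an event of probability at most $400k\theta\eta\le400\theta^2$,
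$$p\{y:|[y-u]|=X\}\ge3/4\qquad(u=\pm1/2).\tag{15}$$

**Step 2: the forecast is balanced.** Let
$$g_0(i)=\tfrac14\operatorname{sign}(i)\big(1+\min(|i|,k)/k\big),\qquad g_0(0)=0.$$
Then $m_{g_0}(j)=-\eta\sigma_jg_0(j)$.

Flipping one coordinate $\sigma_j$ changes the law of the sample by at most $3N\eta^2/k$ in Kullback–Leibler divergence, and hence by at most $2\theta$ in total variation. So $|\mathbb E[\sigma_ja_g\mid X=j]|\le2\theta$ for every $g$ which does not depend on $\sigma$.

Apply (14) with $g=g_0+\eta/32$ and $f=1$. Since $g_0\le1/2$,
$$\frac\eta{32}\,\mathbb E(1-a_g)\le\theta\eta+\theta\eta.$$
Thus $\mathbb P(a_g<3/4)\le256\theta$. Argue symmetrically with $g_0-\eta/32$ and $f=-1$. Outside an event of probability at most $512\theta$, we obtain
$$|\langle g_0\rangle_u|\le\eta/32+4/N\qquad(u=\pm1/2).\tag{16}$$

**Step 3: a loss for which the forecast fails.** Put $s(0)=0$ and $s(i)=\sigma_{\min(|i|,k)}$ for $i\ne0$. Let $g=g_0+\eta s/8$, which is nondecreasing because $\eta\le1/k$.

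Inequalities (15) and (16) hold together with probability at least $0.9$. On that event $\sigma_X\langle s\rangle_u\ge1/2$, so that for large $N$,
$$\sigma_X\langle g\rangle_u\ge\eta/32-4/N\ge\eta/64\qquad(u=\pm1/2).$$
The second part of (14) with $u=\sigma_X/2$ then gives $\sigma_Xa_g\ge1/2-64/(\eta N)\ge0.4$.

On the other hand, $m_g(j)=-\sigma_jw_j$ with $w_j=\eta g_0(j)-\eta/8\in[\eta/8,3\eta/8]$. The first part of (14) with $f=0$ yields
$$\theta\eta\ge\mathbb E[\sigma_Xa_gw_X]\ge(0.9\cdot0.4-0.1\cdot3)\,\eta/8=0.0075\,\eta,$$
which is a contradiction. $\blacksquare$

### 6.2 Part (b)

Let $\eta=1/(4\sqrt N)$. Under $P_\pm$, the variable $X$ is a uniform sign. If $X=1$, then $Y=0$. If $X=-1$, then $Y=2W$, where $W$ is a sign with mean $\mp\eta$. We pair $P_\pm$ with the loss given by
$$\psi_\pm(z)=\tfrac12\big|z\pm\tfrac12\big|\pm\tfrac14\eta z.$$

Up to a constant, the risk of $x\mapsto tx$ is $\frac14|t\mp\frac12|\mp\frac14\eta t$. The oracle is therefore $t^*=\pm1/2$. The excess risk is at least $|t-t^*|/8\ge|t-t^*|^2/12$, which is the Bernstein condition.

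At $X=1$ the oracle takes the best possible action. At $X=-1$ it takes the action $\mp1/2$, and the conditional risk is linear with slope $\pm\eta/4$. Let $a_\pm$ be the actions for $\psi_\pm$ under $\hat p(-1)$. The sum of the two expected excess risks is at least
$$\frac\eta8\big(1+\mathbb E_+a_+-\mathbb E_-a_-\big).$$

The function $\psi_+-\psi_-$ has slope at least $\eta/2$ everywhere. Adding the two admissibility inequalities gives $a_+\ge a_--4/(\eta N)$, whatever the forecast. By Pinsker's inequality, the two laws of the sample are within $\eta\sqrt N=1/4$ in total variation. Hence $\mathbb E_+a_--\mathbb E_-a_-\ge-1/2$. The sum is thus at least $\frac\eta8\big(\frac12-16/\sqrt N\big)$, which proves (b). $\blacksquare$

## 7 Proof of Theorem 2.4

We show that any good forecaster distinguishes the two cases of LPN. Gopalan, Hu and Rothblum [6] related the auditing of decisions to the agnostic learning of halfspaces. The correlation between parities and halfspaces was exploited in [10].

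Suppose that such a forecaster exists, and let $d$ be large. Choose $N\ge d^7$, polynomial in $d$, so that all expected excess risks are at most $d^{-9}$. Put
$$h=\frac1{4d+4},\qquad h'=\frac h{d^2},\qquad\omega=\frac1{8d^2},\qquad\zeta=\frac\omega{4d}.$$

**The responses.** Given $(X,W)$, let $Y=0$ with probability $1/2$, let $Y=-2$ with probability $1/4$, and let $Y=1+2hI$ otherwise. The index $I$ is drawn as follows.

- With probability $1-1/d$, take $I=2d+2$ if $W=1$, and $I=1$ if $W=-1$.
- With probability $1/d$, draw $i$ uniformly from $\{1,\dots,d\}$. Take $I=2i+1$ if $X_i=1$, and $I=2i$ otherwise.

Then $|Y|\le2$. With $e_i=1+(4i+1)h$, we have
$$\mathbb P(Y>e_i\mid X,W)=q_i(X)+\tfrac18(1-1/d)W,\qquad q_i(x)=c_i+\omega x_i,$$
for explicit constants $c_i$ close to $1/8$.

**The losses.** For a probability vector $\nu$ on $\{1,\dots,d\}$ and $\tau\in[0,1]$, define a residual loss by
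$$\ell'_{\nu,\tau}(u,y)=\tfrac12\big(\mathbf 1\{u-y\ge h\}-\mathbf 1\{u-y<-h\}\big)+\tfrac1{10}\Big(\tau-\sum_i\nu_i\mathbf 1\{y-u>e_i\}\Big).$$
The conditional risk given $X=x$ has slope at least $1/10$ on $[h,1)$, and at most $-1/10$ on $[-1,-h)$. On $[-h,h)$ it has the constant slope
$$D(x)=\tfrac1{10}\Big(\tau-\sum_i\nu_iq_i(x)-\tfrac18(1-1/d)\,\mathbb E[W\mid X=x]\Big).\tag{17}$$

For any distribution $p$ we can write
$$\int\ell'_{\nu,\tau}(u,y)\,dp(y)=\tfrac1{10}\Big(\tau-\sum_i\nu_iG_i(p,u)\Big),$$
where the numbers $G_i(p,u)$ do not depend on $(\nu,\tau)$ and are easily computed from $p$. The distinguisher trains the forecaster, draws a new point $X$, and tests the event
$$E=\big\{|G_i(\hat p(X),u)-q_i(X)|\le2\zeta\ \text{ for all }i\text{ and }u=\pm(h-2h')\big\}.$$

**The null case.** Consider the $4d$ losses for which $\nu$ is a point mass at some $i$ and $\tau=c_i\pm\omega\pm\zeta$. For each of them $|D|\ge\zeta/10$. The best action is $h\operatorname{sign}(q_i(x)-\tau)$, which equals $\pm h$ or $hx_i$ and so belongs to $F$.

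By Markov's inequality, all $4d$ actions are within $h'$ of the best ones, except with probability at most
$$\frac{40\,d\cdot d^{-9}}{\zeta h'}\lesssim d^{-2}.$$
When they are, apply (13) with $\tau=q_i(X)\pm\zeta$. This gives $|G_i-q_i(X)|\le\zeta+10/(h'N)\le2\zeta$ at both values of $u$. Hence $\mathbb P(E^c)\lesssim d^{-2}$.

**The planted case.** Fix $S$ with $|S|\ge2$. Put $\chi=\prod_{i\in S}X_i$ and $V=\sum_{i\in S}X_i$. Let $t$ range over the $|S|$ midpoints between consecutive values of $V$.

The parity $\chi$ is a constant plus a sum of the functions $\pm\operatorname{sign}(V-t)$. Therefore $\sum_t|\mathbb E[\chi\operatorname{sign}(V-t)]|\ge1$. Also $\sum_t\operatorname{sign}(V-t)=V$ and $\mathbb E[\chi V]=0$. So there is a $t$ for which $s=\operatorname{sign}(V-t)$ satisfies
$$\mathbb E[\chi s]\le-1/(2d).$$

Let $\nu$ be uniform on $S$, and let $\tau=\sum_i\nu_ic_i+\omega t/|S|$. Then
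$$4\zeta\le s\Big(\sum_i\nu_iq_i(X)-\tau\Big)\le2\omega.$$
On $E$, the slope of the loss under $\hat p(X)$ at $u=s(h-2h')$ therefore has sign $-s$ and absolute value at least $\zeta/5$. By (13), the action $a$ satisfies $sa\ge h-2h'-5/(\zeta N)\ge h-3h'$.

Clipping $a$ to $[-h,h]$ can only lower its conditional risk. Comparing with $0\in F$, and using $|D|\le1$, we get
$$d^{-9}\ge h\,\mathbb E[sD(X)]-3h'-2h\,\mathbb P(E^c).$$
Since $\mathbb E[W\mid X]=\chi/2$, equation (17) gives
$$\mathbb E[sD(X)]\ge\frac1{10}\Big(\frac{1-1/d}{32d}-2\omega\Big)\ge\frac cd.$$
It follows that $\mathbb P(E^c)\ge c/d$.

A uniform set $S$ has $|S|\ge2$ with probability tending to one. The test of $E$ thus runs in polynomial time and has advantage at least $c/d$. This contradicts the LPN assumption. $\blacksquare$

## References

[1] P. Alquier, V. Cottet and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 2019. Numbering refers to arXiv:1702.01402.

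[2] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 2009.

[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[4] I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.

[5] P. Gopalan, L. Hu, M. P. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[6] P. Gopalan, L. Hu and G. N. Rothblum. On computationally efficient multi-class calibration. *COLT*, 2024.

[7] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

[8] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty and M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. *COLT*, 2024.

[9] S. Hart. Calibrated forecasts: the minimax proof. Preprint, 2022.

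[10] A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[11] H. Kim, I. Gibbs, M. W. Mahoney and R. J. Tibshirani. Online quantile omniprediction for proper losses. arXiv:2610.21342, 2026.

[12] G. Lecué and S. Mendelson. Regularization and the small-ball method I: sparse recovery. *Ann. Statist.*, 2018.

[13] J. Liu, H. Luo and L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

[14] J. Lu, A. Roth and M. Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. *COLT*, 2025.

[15] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[16] P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. *FOCS*, 2025.

[17] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.

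[18] The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
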